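\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Test}{\mathrm{Test}}

\title{A Factor-Two Threshold for Testing\\ Peak-Oriented Rationalizability with Exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

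\begin{document}
\maketitle

\begin{abstract}
We study how far the polynomial-time test of \citet{hehu} for peak-oriented rationalizability extends when, in each round, the supergradient may point away from the peak on $r$ of the $m$ survey questions. Testing is NP-complete already for $r=1$. For fixed $1\le r\le s$, it remains NP-hard to separate datasets that are rationalizable with $r$ exceptions per round from those that are not rationalizable with $s$, but the complexity changes exactly at $s=2r$. If $s\ge 2r$, the problem is solvable in time $m^{O(m)}$ times a polynomial in the input size $|D|$. If $s<2r$, the Exponential Time Hypothesis rules out time $f(m)|D|^{o(m)}$, so exhaustive search over peaks has the optimal exponent up to a constant factor. For fixed $r$ and $\delta>0$, an additive slack of $\delta m$ exceptions restores polynomial time.

\medskip
\noindent\textbf{Keywords:} Revealed preference; Peak-oriented rationalizability; Parameterized complexity; Lower bounds; Majority tournaments
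\end{abstract}

\noindent\textbf{JEL Classification:} D11; C63

\section{Introduction}

The usefulness of a revealed preference characterization depends on whether it can be checked. For utility maximization on linear budgets it can, by the work of \citet{afriat} and \citet{varian} on the generalized axiom of revealed preference (GARP). Nearby problems can be much harder. Testing separability is NP-complete \citep{echenique,cherchye}. Finding the largest consistent subset of the data, which defines the index of \citet{houtman}, takes polynomial time with two goods and is NP-hard with three \citep{boodaghians}.

\citet{seror} brings this approach to surveys in which a respondent answers $m$ questions under each of $n$ linear constraints. His notion of peak-oriented rationalizability asks for a concave utility whose supergradient at every answer points toward an unknown peak on every question. \citet{hehu} show that this can be tested in time polynomial in $m$ and $n$, by proving that candidate peaks orient the budgets in only $O(mn)$ ways. They also prove that the corresponding Houtman--Maks index is NP-hard to compute. In later work they give compact integer programs for the classical index \citep{hehu2}.

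The sign requirement is demanding. As \citet[Section~2.5]{seror} notes, a concave quadratic utility can violate it once two questions interact. The Houtman--Maks index is a coarse remedy, because at a given peak one wrong sign out of $m$ discards the whole round. We therefore introduce a relaxation that permits up to $r$ wrong signs, or \emph{exceptions}, in each round (Section~\ref{sec:model}), and we ask how much of the result of He and Hu survives. To allow for approximate answers, let $\Test(r,s)$ be the problem of accepting every dataset that is rationalizable with $r$ exceptions and rejecting every dataset that is not rationalizable with $s$ exceptions. The test of He and Hu solves $\Test(0,s)$ in polynomial time. We classify all other fixed pairs $r\le s$.

Section~\ref{sec:test} contains the positive results. For fixed $r\ge1$, we solve $\Test(r,2r)$ in time $m^{O(m)}\poly(|D|)$, so the number of questions does not enter the degree of the polynomial. The main step lets sets of $2r+1$ questions vote on which of two rounds is the more restrictive. Dominating sets of the resulting majority tournaments, objects studied by \citet{alon}, give a small collection of rounds that controls all the others up to a factor of two. We also solve $\Test(r,r+\lfloor\delta m\rfloor)$ in polynomial time for fixed $r$ and $\delta>0$.

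Section~\ref{sec:lower} contains the lower bounds. The factor two is optimal for every fixed $r\ge1$: under the Exponential Time Hypothesis, $\Test(r,2r-1)$ has no algorithm running in time $f(m)|D|^{o(m)}$, whereas exhaustive search takes time $|D|^{O(m)}$. Moreover, $\Test(r,s)$ is NP-hard for all fixed $1\le r\le s$. Thus, unless $\mathrm P=\mathrm{NP}$, the polynomial-time test does not extend even to one exception per round. The polynomial bound on orientations does extend to every fixed $r$, and the difficulty lies in locating the peak after the orientation has been chosen.

\medskip
\noindent\textbf{Notation:} We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector, and $e_j$ for the $j$-th unit vector. Inputs are rational, and $|D|$ is the encoding length of a dataset $D$. The letter $f$ denotes an arbitrary computable function. The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{cN})$. A problem that is W[1]-hard with parameter $m$ has no $f(m)\poly(|D|)$ algorithm unless $\mathrm{FPT}=\mathrm{W}[1]$.

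\section{Peak-Oriented Rationalization with Exceptions}\label{sec:model}

We use the survey model of \citet{seror} in the notation of \citet{hehu}. The answer space is $X=\prod_{j\in[m]}[0,M_j]$ with all $M_j>0$. A dataset $D$ consists of answers $\q^i\in X$ and budget normals $\ba^i\in\R^m$ for $i\in[n]$. Put
\[
F_i(\x):=\langle \ba^i,\x-\q^i\rangle,\qquad B^i:=\{\x\in X\mid F_i(\x)=0\},\qquad Q:=\{\q^1,\dots,\q^n\}.
\]
As in those papers, every $a^i_j$ is nonzero and every budget $B^i$ meets the interior of $X$. We say that $D$ is in \emph{general position} if $F_i(\q^k)\ne0$ whenever $i\ne k$. This is assumed only where stated.

\begin{definition}\label{def:main}
A dataset $D$ is \emph{rationalizable with $r$ exceptions} if there are a point $\y^*\in X$, a continuous concave $u:X\to\R$, and scalars $\lambda^i$ such that, for every $i\in[n]$,
\begin{enumerate}
\item[(i)] $\y^*$ maximizes $u$ on $X$;
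\item[(ii)] $\q^i$ maximizes $u$ on $B^i$;
\item[(iii)] $\lambda^i\ba^i$ is a supergradient of $u$ at $\q^i$;
\item[(iv)] $\lambda^ia^i_j(y^*_j-q^i_j)\ge0$ for all but at most $r$ questions $j\in[m]$;
\item[(v)] $\lambda^iF_i(\y^*)>0$ if $\q^i\ne\y^*$.
\end{enumerate}
The least such $r$ is denoted by $\ex(D)$, with $\ex(D)=\infty$ if there is none.
\end{definition}

The case $r=0$ is Definition~5 of \citet{seror}. For an example with $r>0$, take $u(\x)=-(\x-\y^*)^{\top}A(\x-\y^*)$, where $A$ is positive definite and block diagonal, with $r$ blocks of size two and all other blocks of size one. At an interior answer, the terms in (iv) have a nonnegative sum over each block, so at most $r$ of them are negative. In terms of Definition~\ref{def:main}, $\Test(r,s)$ asks us to accept if $\ex(D)\le r$ and to reject if $\ex(D)>s$. Either output is allowed in between.

Given signs $\sigma^i\in\{-1,+1\}$ on a set of rounds, draw an arc $i\to k$ when $\sigma^iF_i(\q^k)\le0$, and call the arc strict when the inequality is strict. The signs \emph{satisfy GARP} if no directed cycle contains a strict arc. For $\y\in X$, let $I(\y):=\{i\mid\q^i\ne\y\}$ and $\sigma^i(\y):=\sign F_i(\y)$. We call $\y$ an \emph{$r$-peak} if
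\begin{enumerate}
\item[(a)] the signs $\sigma^i(\y)$, $i\in I(\y)$, are nonzero and satisfy GARP; and
\item[(b)] each round $i\in I(\y)$ has at most $r$ \emph{exceptions}, that is, questions $j$ with $\sigma^i(\y)a^i_j(y_j-q^i_j)<0$.
\end{enumerate}
The next result follows from Seror's argument for $r=0$, which adds the peak as a virtual observation.

\begin{theorem}\label{thm:char}
We have $\ex(D)\le r$ if and only if $D$ has an $r$-peak. From a rational $r$-peak, a utility function as in Definition~\ref{def:main} can be computed in polynomial time.
\end{theorem}

\begin{proof}
Given a rationalization, (v) shows that $\sign\lambda^i=\sigma^i(\y^*)\ne0$ for $i\in I(\y^*)$. Then (iv) gives (b). By (iii), $u(\q^k)\le u(\q^i)+\lambda^iF_i(\q^k)$, so utility does not increase along arcs and decreases along strict arcs. This gives (a).

For the converse we use Afriat's theorem in matrix form \citep{fostel}: if a square matrix $(G_{ik})$ with zero diagonal has no cycle of nonpositive entries containing a negative entry, then there are $U^i\in\R$ and $\rho^i>0$ with $U^k\le U^i+\rho^iG_{ik}$ for all $i,k$. After rescaling we may require $\rho^i\ge1$, so these numbers can be found by linear programming. Let $\y$ be an $r$-peak. On the index set $I(\y)\cup\{0\}$, let row $0$ be zero, and put $G_{ik}=\sigma^i(\y)F_i(\q^k)$ and $G_{i0}=|F_i(\y)|>0$ for $i,k\in I(\y)$. No arc enters $0$ from another index, so (a) gives the cycle condition. Set $\lambda^i=\rho^i\sigma^i(\y)$ for $i\in I(\y)$, set $\lambda^i=0$ for the other rounds, and let
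\[
u(\x):=\min\Bigl\{U^0,\ \min_{i\in I(\y)}\bigl[U^i+\lambda^iF_i(\x)\bigr]\Bigr\}.
\]
The inequalities give $u(\y)=U^0$ and $u(\q^i)=U^i$ for $i\in I(\y)$. Conditions (i)--(iii) follow with $\y^*=\y$, and (iv)--(v) follow from (a) and (b).
\end{proof}

\section{Tests That Allow Additional Exceptions}\label{sec:test}

Throughout this section $1\le r\le m$. Peaks in $Q$ can be checked one at a time. Any other $r$-peak $\y$ has an \emph{orientation pattern} $\sigma(\y)\in\{-1,+1\}^n$. For $r=0$, \citet[Lemma~1]{hehu} read $\sigma^i(\y)$ from the first coordinate in which $\y$ and $\q^i$ differ. We extend their argument by taking a majority over the first $2r+1$ such coordinates.

\begin{lemma}\label{lem:patterns}
In time $(2mn)^{O(r)}\poly(|D|)$ one can compute a list $\mathcal L$ of $(2mn)^{O(r)}$ patterns that contains $\sigma(\y)$ for every $r$-peak $\y\notin Q$.
\end{lemma}

\begin{proof}
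Suppose first that $\y$ differs from some answer in at most $2r$ coordinates. Then $\y$ lies in one of at most $n(m+1)^{2r}$ affine subspaces of dimension at most $2r$. On each of them, the functions $F_1,\dots,F_n$ have at most $(n+1)^{2r}$ sign vectors without zero entries. These can be listed by adding the functions one at a time and testing both extensions of each current sign vector by linear programming.

Now suppose that $\y$ differs from every answer in at least $2r+1$ coordinates. Let $J_i$ consist of the first $2r+1$ coordinates in which $\y$ differs from $\q^i$. At most $r$ of them are exceptions, so $\sigma^i(\y)$ is the majority sign of $a^i_j(y_j-q^i_j)$ over $j\in J_i$. Choose $t$ for which $\max J_t$ is largest. Record $t$, the set $J_t$, and, for each $j\in J_t$, the position of $y_j$ relative to the numbers $q^1_j,\dots,q^n_j$. There are at most $n\bigl(m(2n+1)\bigr)^{2r+1}$ possible records. For $j\le\max J_t$ outside $J_t$ we have $y_j=q^t_j$. Hence the record determines $\sign(y_j-q^i_j)$ for all $i$ and all $j\le\max J_t$. By the choice of $t$, it determines every $J_i$ and therefore $\sigma(\y)$.
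\end{proof}

Fix a pattern $\sigma$ that satisfies GARP, and define
\[
P_\sigma:=\{\y\in X\mid \sigma^iF_i(\y)>0\text{ for }i\in[n]\},\qquad
H_{ij}:=\{z\in\R\mid\sigma^ia^i_j(z-q^i_j)\ge0\}.
\]
Each $H_{ij}$ is a half-line, directed upward or downward. For $S\subseteq[n]$, let
\[
Y_r(S):=\bigl\{\y\in\R^m\bigm|\text{for each }i\in S,\ y_j\notin H_{ij}\text{ for at most $r$ questions }j\bigr\}.
\]
The $r$-peaks with pattern $\sigma$ are the points of $P_\sigma\cap Y_r([n])$. When no exceptions are allowed, the second set is a box, determined by at most $2m$ rounds. The next lemma recovers a version of this fact at the cost of doubling $r$.

\begin{lemma}\label{lem:core}
In time $(2m)^{2r+1}\poly(|D|)$ one can compute $S\subseteq[n]$ with $|S|\le(2m)^{2r+1}(1+\log_2n)$ such that
\[
Y_r([n])\subseteq Y_r(S)\subseteq Y_{2r}([n]).
\]
\end{lemma}

\begin{proof}
A \emph{type} is a set $J$ of $2r+1$ questions together with a direction for each of them. There are at most $(2m)^{2r+1}$ types. Fix one, and let $V$ be the set of rounds whose half-lines have the prescribed directions on $J$. For $i,k\in V$, say that $i$ \emph{dominates} $k$ if $H_{ij}\subseteq H_{kj}$ for at least $r+1$ questions $j\in J$.

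Every round dominates itself. Half-lines with the same direction are nested, so of any two rounds in $V$, at least one dominates the other. Consequently, every nonempty subset of $V$ has a member that dominates at least half of that subset. Following the greedy argument of \citet{erdos}, we repeatedly select such a member and remove the rounds that it dominates. This gives at most $1+\log_2n$ rounds that together dominate $V$. Let $S$ be the union of the selected rounds over all types.

The first inclusion is immediate. For the second, suppose that $\y\notin Y_{2r}([n])$. Then there are a round $k$ and a set $J$ of $2r+1$ questions with $y_j\notin H_{kj}$ for all $j\in J$. In the type given by $J$ and the directions of round $k$, some $i\in S$ dominates $k$. Thus $y_j\notin H_{ij}$ for at least $r+1$ questions, and $\y\notin Y_r(S)$.
\end{proof}

The factor two cannot be lowered in this lemma. Take $m=2r$, and give round $i$ the half-line $(-\infty,i]$ on the first $r$ questions and $(-\infty,n-i]$ on the last $r$. The point whose coordinates are $i+\frac12$ and $n-i+\frac12$ on these two blocks misses $2r$ half-lines of round $i$ and exactly $r$ of every other round. So $Y_r(S)\subseteq Y_{2r-1}([n])$ forces $S=[n]$.

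The numbers $q^i_j$ with $i\in S$ divide the $j$-th axis into at most $2|S|+1$ points and open intervals. We call a product of such pieces an \emph{$S$-cell}. The set $Y_r(S)$ is a union of $S$-cells, which leads to Algorithm~\ref{alg:test}.

\begin{algorithm}[!htb]
\caption{Test with twice the exceptions}\label{alg:test}
\begin{algorithmic}[1]
\REQUIRE Dataset $D$ and an integer $1\le r\le m$
\IF{some $\y\in Q$ is an $r$-peak}
\RETURN $\y$
\ENDIF
\FOR{each $\sigma\in\mathcal L$ that satisfies GARP}
\STATE compute $S$ as in Lemma~\ref{lem:core}
\FOR{each $S$-cell $C\subseteq Y_r(S)$}
\IF{$C\cap P_\sigma\ne\varnothing$}
\RETURN a point of $C\cap P_\sigma$
\ENDIF
\ENDFOR
\ENDFOR
\RETURN ``$\ex(D)>r$''
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fpt}
For $1\le r\le m$, Algorithm~\ref{alg:test} either returns a $2r$-peak or correctly reports that $\ex(D)>r$. It runs in time $(2m)^{O(rm)}n^{O(r)}\poly(|D|)$. In particular, for fixed $r\ge1$ and $s\ge2r$, the problem $\Test(r,s)$ is solvable in time $m^{O(m)}\poly(|D|)$.
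\end{theorem}

\begin{proof}
A point returned in the loop lies in $P_\sigma\cap Y_{2r}([n])$ by Lemma~\ref{lem:core}, so it is a $2r$-peak. If $\y\notin Q$ is an $r$-peak, then $\sigma(\y)\in\mathcal L$ by Lemma~\ref{lem:patterns}, and the $S$-cell containing $\y$ passes the test. Hence the final report is correct.

Each test is a system of weak and strict linear inequalities, solvable in polynomial time. Applying $z^m\le m!\,e^z$ with $z=1+\log_2n$, we bound the number of cells per pattern by
\[
(2|S|+1)^m\le\bigl(3(2m)^{2r+1}\bigr)^m(1+\log_2n)^m\le(2m)^{O(rm)}n^2.
\]
Multiplying by the size of $\mathcal L$ gives the running time.
\end{proof}

With $S=[n]$, the same algorithm decides exactly whether $\ex(D)\le r$, in time $(2mn)^{O(m)}\poly(|D|)$. We refer to this version as \emph{exhaustive search}. In general position, the factor $n^{O(r)}$ in Theorem~\ref{thm:fpt} can be removed.

\begin{corollary}\label{cor:approx}
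For datasets in general position, one can decide whether $\ex(D)$ is finite, and if so compute a rationalization with at most $2\ex(D)$ exceptions, in time $(2m)^{O(m^2)}\poly(|D|)$.
\end{corollary}

\begin{proof}
In general position, all arcs between distinct rounds are strict. If $\sigma$ satisfies GARP, these arcs form an acyclic graph, so some round $t$ has no incoming arc. Then $\sigma^i=\sign F_i(\q^t)$ for all $i\ne t$. We may therefore replace $\mathcal L$ by a list of at most $2n$ patterns. Run the test of \citet{hehu}, and then Algorithm~\ref{alg:test} for $r=1,\dots,m$. Stop at the first success and apply Theorem~\ref{thm:char}. If there is no success, then $\ex(D)=\infty$.
\end{proof}

A larger slack makes the running time polynomial in $m$ as well. For this we cover $Y_r([n])$ by boxes, using a branching procedure in the spirit of the container method of \citet{kleitman}.

\begin{lemma}\label{lem:boxes}
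If $4r\le s\le m$, then in time $(2mn)^{O(rm/s)}\poly(|D|)$ one can list boxes that are contained in $Y_s([n])$ and together cover $X\cap Y_r([n])$.
\end{lemma}

\begin{proof}
We build a tree of boxes with root $X$. For a box $\prod_jC_j$, call a pair $(i,j)$ \emph{open} if $C_j\not\subseteq H_{ij}$. Call a round \emph{bad} if it has more than $s$ open pairs, and call the open pairs of bad rounds \emph{active}. A box without bad rounds lies in $Y_s([n])$ and becomes a leaf.

Otherwise, let $b$ be the number of bad rounds and let $\Phi>sb$ be the number of active pairs. The \emph{gain} of an active pair $(i,j)$ is the number of active pairs $(k,j)$ with $H_{kj}\supseteq H_{ij}$. Grouped by question and direction, the active pairs form at most $2m$ chains under inclusion, and the $\ell$-th largest member of a chain has gain at least $\ell$. So fewer than $\Phi/2$ active pairs have gain below $\Phi/(4m)$. It follows that some bad round $i$ has more than $s/2$ active pairs with gain at least $\Phi/(4m)$.

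From the questions of these pairs, form $2r$ disjoint groups of size $\lfloor s/(4r)\rfloor\ge s/(8r)$. For each choice of $r$ groups, create a child by replacing $C_j$ with $C_j\cap H_{ij}$ for all $j$ in the chosen groups, and discard the child if it is empty. A point of $Y_r([n])$ misses half-lines of round $i$ in at most $r$ groups. If it lies in the parent, it therefore lies in some child.

Shrinking a box creates no active pair. In each child, at least $(s/8)\cdot\Phi/(4m)$ active pairs cease to be open, so $\Phi$ is multiplied by at most $1-s/(32m)$. Since $\Phi\le mn$ at the root, the depth is at most $1+(32m/s)\ln(mn)$. Each node has at most $4^r$ children, which proves the bound.
\end{proof}

\begin{theorem}\label{thm:additive}
For $1\le r\le s\le m$, the problem $\Test(r,s)$ is solvable in time $(2mn)^{O(rm/s)}\poly(|D|)$. In particular, for fixed $r\ge1$ and $\delta>0$, the problem $\Test(r,r+\lfloor\delta m\rfloor)$ is solvable in polynomial time.
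\end{theorem}

\begin{proof}
If $s<4r$, then $m<4rm/s$ and exhaustive search suffices. Otherwise, run Algorithm~\ref{alg:test} with the boxes of Lemma~\ref{lem:boxes} in place of the $S$-cells. The number of patterns is within the bound because $r\le rm/s$. For the last claim, note that $r+\lfloor\delta m\rfloor\ge\delta m$ and that parameters larger than $m$ can be replaced by $m$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that the slack in these tests is needed. All our reductions pass through one auxiliary problem. A \emph{covering system} in $d\ge2$ variables consists of two finite nonempty sets. The first is a set $\mathcal C$ of nonnegative rational vectors with $\langle\bc,\one\rangle\ge1$, representing the inequalities $\langle\bc,\x\rangle\ge1$. The second is a set $\Theta$ of \emph{ceilings}, which are vectors whose entries are rational numbers in $[0,1]$ or $\infty$. The \emph{excess} of $\x\in\R^d$ is
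\[
\max_{\bt\in\Theta}\ \bigl|\{j\in[d]\mid x_j>\theta_j\}\bigr|.
\]
Two additional questions suffice to turn any covering system into survey data.

\begin{lemma}\label{lem:realize}
Given a covering system and a rational $\eta\in(0,1)$, one can construct in polynomial time a dataset $D$ in general position, with $m=d+2$ questions, such that the following hold for all integers $r,s\ge1$.
\begin{enumerate}
\item[(a)] If some $\x\in[0,1]^d$ has excess at most $r$ and satisfies $\langle\bc,\x\rangle\ge1$ for all $\bc\in\mathcal C$, then $\ex(D)\le r$.
\item[(b)] If $\ex(D)\le s$, then some $\x\ge0$ has excess at most $s$ and satisfies $\langle\bc,\x\rangle>1-\eta$ for all $\bc\in\mathcal C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write points of $\R^{d+2}$ as $(\x,w,h)$. Put $\Lambda=d+3$, $\varepsilon=\eta/(3\Lambda)$ and $K=2\Lambda/\eta$. List every vector of $\mathcal C$ twice, as $\bc^1,\dots,\bc^p$. List the ceilings as $\bt^1,\dots,\bt^{p'}$, replacing each entry $\infty$ by $\Lambda$. Let $\Gamma$ be the least integer larger than both $(d+1)\Lambda$ and $p\Lambda\max_i\langle\bc^i+\varepsilon\one,\one\rangle$, and let $X=[0,(p'+1)\Gamma]^{d+2}$. There are three kinds of rounds, indexed separately.
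\begin{itemize}
\item \emph{Anchor rounds.} For $i\in\{1,2\}$, let $\z^i=\one+e_i$. The answer is $(\z^i,0,0)$ and the normal is $-(\z^i,K,1)$, so
\begin{equation}\label{eq:anchor}
F_i(\x,w,h)=\Lambda-\langle\z^i,\x\rangle-Kw-h.
\end{equation}
\item \emph{Covering rounds.} For $i\in[p]$, let $t_i=i/(2p)$ and $\kappa_i=1/(1-t_i^2)\in(1,4/3]$. The answer is $(\mathbf 0,1+t_i^2,t_i)$ and the normal is $(\bc^i+\varepsilon\one,\kappa_i,-2t_i\kappa_i)$, so
\begin{equation}\label{eq:cover}
F_i(\x,w,h)=\langle\bc^i+\varepsilon\one,\x\rangle-1+\kappa_i(w-2t_ih).
\end{equation}
\item \emph{Ceiling rounds.} For $i\in[p']$, the answer is $(\bt^i,0,i\Gamma)$ and the normal is $(-\one,1,-1)$, so
\begin{equation}\label{eq:ceiling}
F_i(\x,w,h)=i\Gamma-h+w+\langle\one,\bt^i-\x\rangle.
\end{equation}
\end{itemize}
Substituting the answers, and using the two lower bounds on $\Gamma$, gives the following values or signs of $F_i(\q^k)$ for distinct rounds.
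\begin{center}
\begin{tabular}{l|ccc}
 & anchor $k$ & covering $k$ & ceiling $k$\\ \hline
anchor $i$ & $1$ & negative & negative\\
covering $i$ & positive & $\kappa_i(t_i-t_k)^2>0$ & negative\\
ceiling $i$ & positive & positive & sign of $i-k$
\end{tabular}
\end{center}
Thus $D$ is in general position. All answers lie in $X$, and all normals have nonzero coordinates. Each $F_i$ takes both signs on $X$: this is visible in the table, except for the negative value of \eqref{eq:ceiling}, which occurs at $(\mathbf 0,0,(p'+1)\Gamma)$. Hence every budget meets the interior of $X$.

\paragraph{Completeness.}
Let $\x$ be as in (a), and put $\y=(\x,0,0)$. By \eqref{eq:anchor}--\eqref{eq:ceiling}, $F_i(\y)>0$ in every round. With all signs positive, the table shows that arcs between distinct rounds go only from anchor rounds to covering or ceiling rounds, from covering rounds to ceiling rounds, and from a ceiling round to a later one. So GARP holds. An anchor round has no exception. A covering round has exactly one, the question $w$. The exceptions of ceiling round $i$ are the questions $j$ with $x_j>\theta^i_j$. Therefore $\y$ is an $r$-peak.

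\paragraph{Soundness.}
Let $\y=(\x,w,h)$ be an $s$-peak. We claim that if $F_i(\q^k)>0$ and $F_k(\q^i)>0$, then $F_i(\y)>0$ or $F_k(\y)>0$. This is clear if $\y\in\{\q^i,\q^k\}$. Otherwise both values are nonzero, and if both were negative, then $i\to k\to i$ would be a cycle of strict arcs.

Applied to the two anchor rounds, the claim and \eqref{eq:anchor} give
\[
\langle\one,\x\rangle<\Lambda,\qquad w<\eta/2,\qquad h<\Lambda.
\]
Applied to the two covering rounds of a vector $\bc\in\mathcal C$, the claim and \eqref{eq:cover} give
\[
\langle\bc,\x\rangle>1-\varepsilon\Lambda-\tfrac43\cdot\tfrac{\eta}{2}=1-\eta.
\]
Finally, \eqref{eq:ceiling} exceeds $\Gamma-2\Lambda>0$ at $\y$. Every ceiling round $i$ thus belongs to $I(\y)$ and has positive sign, and every $j$ with $x_j>\theta^i_j$ is one of its exceptions. So $\x$ has excess at most $s$.
\end{proof}

Our first application matches Theorem~\ref{thm:fpt}. It combines the example after Lemma~\ref{lem:core} with an encoding of a clique by planar point sets in convex position. Encodings of this kind were used for geometric problems by \citet{giannopoulos}.

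\begin{theorem}\label{thm:threshold}
For every fixed $r\ge1$, the problem $\Test(r,2r-1)$ is W[1]-hard with parameter $m$. Under ETH, it cannot be solved in time $f(m)|D|^{o(m)}$. Both statements hold even for datasets in general position.
\end{theorem}

\begin{proof}
Deciding whether a graph on $N$ vertices has a clique of size $k$ is W[1]-hard with parameter $k$ \citep{downey}. Under ETH it cannot be done in time $f(k)N^{o(k)}$ \citep{chen}. Take such a graph with vertex set $[N]$, where $2\le k\le N$. Put $\nu=N+1$ and $\tau_u=u/\nu$ for $u=0,\dots,\nu$. The \emph{code} of a vertex $u$ is the point $(\tau_u^2,1-\tau_u)$. The function
\[
\ell_u(\alpha,\beta):=\alpha-2\tau_u(1-\beta)+\tau_u^2
\]
is nondecreasing in both arguments, and its value at the code of $v$ is $(\tau_u-\tau_v)^2$.

We use $d=2rk$ variables $\alpha_{a,g}$ and $\beta_{a,g}$, with $a\in[k]$ and $g\in[r]$. The covering system is as follows.
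\begin{itemize}
\item Every variable is at least $\nu^{-2}$.
\item For all distinct $a,b\in[k]$, all $u,v\in[N]$ that are equal or nonadjacent, and all $g_1,\dots,g_4\in[r]$,
\begin{equation}\label{eq:pair}
\ell_u(\alpha_{a,g_1},\beta_{a,g_2})+\ell_v(\alpha_{b,g_3},\beta_{b,g_4})\ge\nu^{-2}.
\end{equation}
\item For each $a\in[k]$ and $u\in\{0,\dots,N\}$, the ceiling $(a,u)$ equals $\tau_u^2$ on the $r$ variables $\alpha_{a,g}$, equals $1-\tau_{u+1}$ on the $r$ variables $\beta_{a,g}$, and equals $\infty$ elsewhere.
\end{itemize}
After the constants in \eqref{eq:pair} are moved to the right, the coefficients on the left are nonnegative and the right side lies in $(0,3]$. Dividing by it gives the form $\langle\bc,\x\rangle\ge1$. The vector $\one$ satisfies all the inequalities. Let $D$ be given by Lemma~\ref{lem:realize} with $\eta=1/(3\nu^2)$. Then $m=2rk+2$, and $|D|$ is polynomial in $N$.

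\paragraph{Completeness.}
Given a clique $u_1,\dots,u_k$, let every pair $(\alpha_{a,g},\beta_{a,g})$ be the code of $u_a$. All variables lie in $[\nu^{-2},1]$. The left side of \eqref{eq:pair} is $(\tau_u-\tau_{u_a})^2+(\tau_v-\tau_{u_b})^2$, which is at least $\nu^{-2}$ because $(u,v)\ne(u_a,u_b)$. The ceiling $(a,u)$ is respected by all $\alpha_{a,g}$ if $u_a\le u$, and by all $\beta_{a,g}$ if $u_a\ge u+1$. The excess is therefore at most $r$, and $\ex(D)\le r$.

\paragraph{Soundness.}
Suppose that $\ex(D)\le2r-1$, and take the point given by Lemma~\ref{lem:realize}(b). All its variables are positive and, by the choice of $\eta$, so is every left side in \eqref{eq:pair}. Put $\alpha_a=\min_g\alpha_{a,g}$ and $\beta_a=\min_g\beta_{a,g}$. No ceiling is exceeded in all $2r$ of its finite entries, so
\begin{equation}\label{eq:stair}
\alpha_a\le\tau_u^2\quad\text{or}\quad\beta_a\le1-\tau_{u+1}\qquad\text{for }u=0,\dots,N.
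\end{equation}
Since $\beta_a>0$, the case $u=N$ gives $\alpha_a\le\tau_N^2$. Let $u_a$ be the least $u$ with $\alpha_a\le\tau_u^2$. Since $\alpha_a>0$, we have $u_a\in[N]$, and \eqref{eq:stair} at $u=u_a-1$ gives $\beta_a\le1-\tau_{u_a}$. By monotonicity, $\ell_{u_a}(\alpha_a,\beta_a)\le0$. If $u_a$ and $u_b$ were equal or nonadjacent for some $a\ne b$, then \eqref{eq:pair} would have a nonpositive left side at the indices attaining the minima. Hence $u_1,\dots,u_k$ form a clique.

An algorithm for $\Test(r,2r-1)$ thus decides whether the graph has a clique of size $k$. As $m=O(k)$ for fixed $r$, both claims follow.
\end{proof}

Taking $r=1$ shows that no factor smaller than two is possible in Corollary~\ref{cor:approx}, even in time $f(m)\poly(|D|)$, unless $\mathrm{FPT}=\mathrm{W}[1]$. Our second application shows that, unless $\mathrm P=\mathrm{NP}$, the dependence on $m$ in Theorem~\ref{thm:fpt} cannot be polynomial, and the polynomial time in Theorem~\ref{thm:additive} does not extend to $r$ proportional to $m$.

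\begin{theorem}\label{thm:np}
The following problems are NP-hard, even for datasets in general position:
\begin{enumerate}
\item[(a)] $\Test(r,s)$, for any fixed integers $1\le r\le s$;
\item[(b)] distinguishing $\ex(D)\le\delta m$ from $\ex(D)>(1-\delta)m$, for any fixed $\delta\in(0,\frac12)$.
\end{enumerate}
In particular, for every fixed $r\ge1$, deciding whether $\ex(D)\le r$ is NP-complete.
\end{theorem}

\begin{proof}
For (a), it suffices to treat $r=1$. A Label Cover instance is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. For every $\gamma>0$ there is a fixed finite alphabet $\Sigma$ for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most a fraction $\gamma$ can be satisfied \citep{arora,raz}. Take $\gamma<1/s^2$.

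Introduce a variable $x_{v,a}$ for each vertex $v$ and label $a$. For each vertex, include the ceiling that is $0$ on its variables and $\infty$ elsewhere. Following the set cover reduction of \citet{lund}, include for each edge $e=(u,v)$ and each $T\subseteq\Sigma$ the inequality
\begin{equation}\label{eq:label}
\sum_{a:\,\pi_e(a)\in T}x_{u,a}+\sum_{b\notin T}x_{v,b}\ge1.
\end{equation}
Each of these inequalities contains at least one variable. Apply Lemma~\ref{lem:realize} with $\eta=1/2$.

The indicator vector of a labeling that satisfies all edges obeys \eqref{eq:label} and has excess one, so $\ex(D)\le1$. Conversely, suppose that $\ex(D)\le s$, and take $\x$ from Lemma~\ref{lem:realize}(b). Each set $L_v=\{a\mid x_{v,a}>0\}$ has at most $s$ elements. For $e=(u,v)$ and $T=L_v$, the left side of \eqref{eq:label} is positive and its second sum vanishes. So some $a\in L_u$ has $\pi_e(a)\in L_v$. Independent uniform labels from the sets $L_v$ then satisfy each edge with probability at least $1/s^2>\gamma$. This proves (a).

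For (b), we use the following gap theorem of \citet{dinur}, in its unweighted form. For every $\gamma>0$, it is NP-hard to distinguish hypergraphs on $d$ vertices that have a vertex cover of size at most $\gamma d$ from those in which every vertex cover has size greater than $(1-\gamma)d$. Take $\gamma=\delta/2$, and use disjoint copies to ensure that $d\ge4/\delta$. Include the inequality $\sum_{j\in e}x_j\ge1$ for each hyperedge $e$, and the single ceiling $\mathbf 0$. Apply Lemma~\ref{lem:realize} with $\eta=1/2$. In the first case, the indicator vector of a small cover gives $\ex(D)\le\delta m$. In the second case, the support of any $\x$ as in Lemma~\ref{lem:realize}(b) is a vertex cover, so $\ex(D)>(1-\delta/2)d\ge(1-\delta)m$.

Finally, the property $\ex(D)\le r$ belongs to NP. A certificate is either an $r$-peak in $Q$, or a pattern $\sigma$ together with at most $r$ exempt questions for each round. The latter is verified by a GARP test and a linear program.
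\end{proof}

\section{Conclusion}

For fixed $r\le s$, the problem $\Test(r,s)$ falls into one of three classes. If $r=0$, it is solvable in polynomial time by the test of \citet{hehu}. If $r\ge1$ and $s\ge2r$, it is NP-hard but solvable in time $m^{O(m)}\poly(|D|)$. If $s<2r$, it is NP-hard and, under ETH, the exponent of exhaustive search is optimal up to a constant factor. An exact test has $s=r$, and this meets the condition $s\ge2r$ only when $r=0$.

Two questions remain open. For $r=1$, polynomial time is possible when $s$ is a positive fraction of $m$ and, unless $\mathrm P=\mathrm{NP}$, impossible when $s$ is constant; we do not know where the transition lies. We also do not know whether Corollary~\ref{cor:approx} holds without general position.

\begin{thebibliography}{99}

\bibitem[Afriat(1967)]{afriat}
Afriat SN (1967) The construction of utility functions from expenditure data. International Economic Review 8:67--77

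\bibitem[Alon et~al.(2006)]{alon}
Alon N, Brightwell G, Kierstead HA, Kostochka AV, Winkler P (2006) Dominating sets in $k$-majority tournaments. Journal of Combinatorial Theory, Series B 96:374--387

\bibitem[Arora et~al.(1998)]{arora}
Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. Journal of the ACM 45:501--555

\bibitem[Boodaghians and Vetta(2015)]{boodaghians}
Boodaghians S, Vetta A (2015) Testing consumer rationality using perfect graphs and oriented discs. arXiv:1507.07581

\bibitem[Chen et~al.(2006)]{chen}
Chen J, Huang X, Kanj IA, Xia G (2006) Strong computational lower bounds via parameterized complexity. Journal of Computer and System Sciences 72:1346--1367

\bibitem[Cherchye et~al.(2015)]{cherchye}
Cherchye L, Demuynck T, De~Rock B, Hjertstrand P (2015) Revealed preference tests for weak separability: an integer programming approach. Journal of Econometrics 186:129--141

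\bibitem[Dinur et~al.(2005)]{dinur}
Dinur I, Guruswami V, Khot S, Regev O (2005) A new multilayered PCP and the hardness of hypergraph vertex cover. SIAM Journal on Computing 34:1129--1146

\bibitem[Downey and Fellows(1995)]{downey}
Downey RG, Fellows MR (1995) Fixed-parameter tractability and completeness II: on completeness for W[1]. Theoretical Computer Science 141:109--131

\bibitem[Echenique(2014)]{echenique}
Echenique F (2014) Testing for separability is hard. arXiv:1401.4499

\bibitem[Erd\H{o}s(1963)]{erdos}
Erd\H{o}s P (1963) On a problem in graph theory. The Mathematical Gazette 47:220--223

\bibitem[Fostel et~al.(2004)]{fostel}
Fostel A, Scarf HE, Todd MJ (2004) Two new proofs of Afriat's theorem. Economic Theory 24:211--219

\bibitem[Giannopoulos et~al.(2009)]{giannopoulos}
Giannopoulos P, Knauer C, Rote G (2009) The parameterized complexity of some geometric problems in unbounded dimension. In: Parameterized and Exact Computation (IWPEC 2009), Springer, pp 198--209

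\bibitem[He and Hu(2026a)]{hehu}
He T, Hu R (2026a) A polynomial-time test for peak-oriented rationalizability. arXiv:2609.30042

\bibitem[He and Hu(2026b)]{hehu2}
He T, Hu R (2026b) Revisiting the Houtman--Maks index: combinatorial Afriat inequalities and compact formulations. arXiv:2611.40754

\bibitem[Houtman and Maks(1985)]{houtman}
Houtman M, Maks J (1985) Determining all maximal data subsets consistent with revealed preference. Kwantitatieve Methoden 19:89--104

\bibitem[Kleitman and Winston(1982)]{kleitman}
Kleitman DJ, Winston KJ (1982) On the number of graphs without 4-cycles. Discrete Mathematics 41:167--172

\bibitem[Lund and Yannakakis(1994)]{lund}
Lund C, Yannakakis M (1994) On the hardness of approximating minimization problems. Journal of the ACM 41:960--981

\bibitem[Raz(1998)]{raz}
Raz R (1998) A parallel repetition theorem. SIAM Journal on Computing 27:763--803

\bibitem[Seror(2026)]{seror}
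Seror A (2026) Concave rationalization with an ideal point: an Afriat theorem and an application to survey design. arXiv:2401.03876, version of July 2026

\bibitem[Varian(1982)]{varian}
Varian HR (1982) The nonparametric approach to demand analysis. Econometrica 50:945--973

\end{thebibliography}

\end{document}
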